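# Rewiring-Proof Consensus for Clustering Balanced Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider undirected signed networks of $N$ agents that form mutually hostile clusters. We ask whether the agents' stubbornness can be tuned once for all connected networks in which every agent directs a prescribed amount of distrust to each other cluster. Cooperative weights are arbitrary and enter the control law through the usual diffusive term.

For three clusters, such a design for tripartite consensus exists if and only if the prescribed amounts avoid certain subset-sum coincidences, and deciding this is coNP-complete. An exact criterion is also given for sign consensus, when all amounts are positive. If the amounts are uniform within each of $k\ge3$ clusters, a design exists if and only if the cluster sizes have greatest common divisor $1$. For three such clusters, with comparable sizes and comparable total distrust, one cluster must then almost abstain. The best ratio between the smallest and the largest decision, in modulus, has order between $1/(N^2\log N)$ and $1/N^2$, and both orders occur.

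## I. Introduction

A signed network is clustering balanced when its agents split into groups, with cooperation inside the groups and antagonism between them [3]. With two groups, Altafini's law [1] gives bipartite consensus on every connected network, no matter who is the enemy of whom. With three or more groups, De Pasquale and Valcher obtained a common decision within each group by tuning the weight that each agent gives to its own opinion, called its stubbornness. They gave sufficient conditions for homogeneous networks with $k$ clusters in [4], and for tripartite and sign consensus without homogeneity in [5].

These designs are computed for one given network. The concluding section of [5] suggests that no new tuning is needed if the ties change while each agent's total weight towards each cluster stays the same. Such a rewiring does preserve the consensus equilibrium, but it need not preserve stability. We will see that, on a complete graph with three clusters of four agents, every successful design is destabilised by some such rewiring. This raises the question studied here: *for which totals does one design survive every rewiring, and which decisions can it produce?*

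We answer the first part by an exact criterion for three clusters (Theorem 6), and for any number of homogeneous clusters (Theorem 10). The homogeneous case is also settled when the cooperative totals are prescribed, which is the precise setting of the suggestion in [5]. For the second part, we show that one of three clusters is forced close to abstention when no agent carries a large share of the distrust and the totals are comparable (Theorem 11).

Prescribed block row sums are a familiar hypothesis in cluster synchronization [12]. In [8] they are combined with switching topologies, for cooperative networks under a spanning tree assumption. To our knowledge, the existence of one design for all signed networks with given block row sums has not been studied.

Several of our tools are classical. The effect of a cut of negative edges on a signed Laplacian is well known [2]. Equal partial sums of the margins characterise degenerate transportation polytopes [11], and for uniform margins this is a condition on a greatest common divisor (see also [7]). Our extremal networks come from the northwest corner rule [9], and one eigenvalue computation follows the polynomial method of [6].

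Section II states the problem and Section III solves it for three clusters. Section IV deals with sign consensus, Section V with homogeneous networks, and Section VI with the attainable decisions.

**Preliminaries.** For integers $k\le n$ we write $[k,n]=\{k,\dots,n\}$. The indicator vector of a set $S$ is $\mathbf 1_S$, the entrywise product is $\circ$, and $\operatorname{osc}(\mathbf z)=\max_i z_i-\min_i z_i$. An edge *leaves* $S$ if exactly one of its ends is in $S$. A set $S$ *separates* $U$ if both $S$ and its complement meet $U$.

## II. Rewiring-proof consensus: Problem statement

The set $\mathcal V=[1,N]$ is partitioned into $k\ge 3$ clusters $\mathcal V_p$ of sizes $n_p$.

**Assumption 1.** [Distrust budgets] For all $p\neq q$ a nonnegative vector $\mathbf b_{pq}$, indexed by $\mathcal V_p$, is given, and
$$\mathbf 1^\top\mathbf b_{pq}=\mathbf 1^\top\mathbf b_{qp}=:w_{pq}>0 .$$

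The equality is forced by reciprocity. Positivity means that no two clusters can be merged, as in [5].

A *wiring* is a symmetric matrix $\mathcal A=[a_{ij}]$ with zero diagonal whose blocks satisfy
$$\mathcal A_{p,p}\ge0,\qquad \mathcal A_{p,q}\le 0,\qquad \mathcal A_{p,q}\mathbf 1=-\mathbf b_{pq}\quad(p\ne q).$$
The blocks of different unordered pairs of clusters can be chosen independently. One choice is the *product block* $-\mathbf b_{pq}\mathbf b_{qp}^\top/w_{pq}$. Product blocks together with complete clusters give a connected wiring. Since the wirings form a convex set, the connected ones are dense.

Let $\tau_i$, the *trust* of agent $i$, be the sum of its cooperative weights. The agents are integrators and use the law of [4], [5]:
$$\dot{\mathbf x}=-\mathcal M\mathbf x,\qquad \mathcal M=\mathcal D-\mathcal A,\qquad \mathcal D=\Delta+\operatorname{diag}\{\tau_1,\dots,\tau_N\}.\tag{1}$$
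The *design* is the constant matrix $\Delta=\operatorname{diag}\{\delta_1,\dots,\delta_N\}$. Thus a friend $j$ acts on $i$ through the term $a_{ij}(x_j-x_i)$. If the trusts are prescribed too, then $\mathcal D$ itself is constant.

The system reaches *$k$-partite consensus* if, for almost every initial state, it converges to a nonzero vector that is constant on each cluster. For $k=3$, it reaches *sign consensus* if the limit is almost always zero on one fixed cluster, strictly positive on one of the others and strictly negative on the remaining one.

**Definition.** A design is *rewiring-proof* if (1) reaches $k$-partite consensus for every connected wiring. It is *rewiring-proof for sign consensus* if (1) reaches sign consensus for every connected wiring.

**Lemma 1** ([4], [5]). *System (1) reaches $k$-partite consensus if and only if $\mathcal M\succeq0$, $\mathcal M$ is singular, and all vectors in its kernel are constant on clusters. It reaches sign consensus if and only if $\mathcal M\succeq0$ and its kernel is spanned by one vector with the above sign pattern.*

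In [5] the sign pattern is required of every nonzero kernel vector, which forces dimension one. By density, a rewiring-proof design of either kind has $\mathcal M\succeq0$ for *all* wirings.

## III. Rewiring-proof consensus: Problem solution

For a wiring and $p,q\in[1,k]$, possibly equal, put
$$E_{pq}(\mathbf z)=\sum|a_{ij}|(z_i-z_j)^2,$$
where the sum runs over the edges joining $\mathcal V_p$ to $\mathcal V_q$, each counted once.

**Lemma 2.** *Let $\mathbf v$ take the value $c_p$ on $\mathcal V_p$. For any wiring, $\mathcal M\mathbf v=0$ is equivalent to*
$$c_p\delta_i+\sum_{q\ne p}c_q[\mathbf b_{pq}]_i=0\qquad\text{for all } p \text{ and all } i\in\mathcal V_p.\tag{2}$$
*In that case every vector $\mathbf y=\mathbf v\circ\mathbf z$ satisfies*
$$\mathbf y^\top\mathcal M\mathbf y=\sum_pc_p^2E_{pp}(\mathbf z)-\sum_{p<q}c_pc_qE_{pq}(\mathbf z).\tag{3}$$

*Proof.* The left side of (2) is $[\mathcal M\mathbf v]_i$. If it vanishes, the symmetric matrix with entries $v_i[\mathcal M]_{i,j}v_j$ has zero row sums. Its quadratic form is therefore $\sum_{i<j}a_{ij}v_iv_j(z_i-z_j)^2$. ∎

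We also note that
$$\mathbf y=\mathbf v\circ\mathbf z,\quad \mathbf y\perp\mathbf v\quad\Longrightarrow\quad\|\mathbf y\|\le\|\mathbf y-z_1\mathbf v\|\le\|\mathbf v\|\operatorname{osc}(\mathbf z).\tag{4}$$

For $S\subseteq\mathcal V$ let $b_{pq}(S)=\sum_{i\in S\cap\mathcal V_p}[\mathbf b_{pq}]_i$, and define the *imbalances*
$$\theta_{pq}(S)=|b_{pq}(S)-b_{qp}(S)|,\qquad\theta_p(S)=\sum_{q\neq p}\theta_{pq}(S).$$
They do not change when $S$ is replaced by its complement.

**Lemma 3.** *Let $p\ne q$.*

*i) If $\theta_{pq}(S)=0$, the block $\mathcal A_{p,q}$ can be chosen so that none of its edges leaves $S$.*

*ii) Let $\zeta_0<\dots<\zeta_m$ be consecutive values among the entries of $\mathbf z$. Put $S_\ell=\{i:z_i<\zeta_\ell\}$ and $e_\ell=\zeta_\ell-\zeta_{\ell-1}$. Then, for every wiring,*
$$E_{pq}(\mathbf z)\ge\sum_{\ell=1}^me_\ell^2\,\theta_{pq}(S_\ell).$$

*Proof.* For i), use a product block inside $S$ and another inside its complement. A zero block is used where the total budget is zero.

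For ii), observe that $b_{pq}(S)-b_{qp}(S)$ is the absolute weight between $S\cap\mathcal V_p$ and $\mathcal V_q\setminus S$, minus that between $S\cap\mathcal V_q$ and $\mathcal V_p\setminus S$. So the edges of the block that leave $S$ have absolute weight at least $\theta_{pq}(S)$. Also, $(z_i-z_j)^2$ is at least the sum of $e_\ell^2$ over the sets $S_\ell$ that the edge $\{i,j\}$ leaves. Summing over the edges gives the claim. ∎

The next lemma gives the mechanism of instability.

**Lemma 4.** *Let $\mathbf v\ne0$ satisfy (2). There are $q\ne r$ with $c_r\neq0$ and $c_qc_r\ge0$. For such a pair, suppose that in some wiring at least one edge leaves a set $S$, and all edges leaving $S$ join $\mathcal V_q$ to $\mathcal V_r$. Then $\mathcal M$ has a negative eigenvalue for this wiring.*

*Proof.* If some $c_q$ is zero, pair it with a nonzero $c_r$. Otherwise two of the $k\ge3$ values have the same sign.

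Take an edge leaving $S$, and let $i$ be its end in $\mathcal V_q$. After complementing $S$ if necessary, $i\notin S$. For $\mathbf y=\mathbf v\circ\mathbf 1_S$, identity (3) gives
$$\mathbf y^\top\mathcal M\mathbf y=-c_qc_rE_{qr}(\mathbf 1_S)\le0 .$$
If $\mathcal M\succeq0$, this forces $\mathcal M\mathbf y=0$. But $[\mathcal M\mathbf y]_i=c_r\sum_{j\in S\cap\mathcal V_r}|a_{ij}|\neq0$. ∎

Let $U_p$ be the set of agents outside $\mathcal V_p$ that have a positive budget towards some cluster other than $\mathcal V_p$. These are the agents involved in conflicts to which $\mathcal V_p$ is not a party.

**Definition.** The cluster $\mathcal V_p$ is an *anchor* if $\theta_p(S)>0$ for every $S$ that separates $U_p$.

If all budgets are strictly positive, then $U_p=\mathcal V\setminus\mathcal V_p$, and $\theta_p$ is positive on the nonempty subsets of $\mathcal V_p$ and on their complements. In that case $\mathcal V_p$ is an anchor exactly when
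$$\theta_p(S)>0\quad\text{for all }\ \emptyset\ne S\subsetneq\mathcal V.\tag{5}$$

For an anchor define
$$R_p=\max\sum_\ell\frac1{\theta_p(S_\ell)},\qquad W_p=\sum_{q<r,\ q,r\ne p}w_{qr},$$
where the maximum runs over the chains $S_1\subsetneq S_2\subsetneq\cdots$ of sets separating $U_p$.

**Proposition 5.** *Let $k\geq3$ and let $\mathcal V_p$ be an anchor. Choose $c_p=1$ and $c_q=-\varepsilon_q<0$ for $q\ne p$, with*
$$\kappa:=\min_q\varepsilon_q-W_pR_p\max_q\varepsilon_q^2>0,$$
*and define $\Delta$ by (2). Then $\Delta$ is rewiring-proof.*

*If all budgets are strictly positive, then for every piecewise continuous family of wirings $\mathcal A(t)$ the state converges to $\mathbf v\mathbf v^\top\mathbf x(0)/\|\mathbf v\|^2$, at an exponential rate independent of $\mathcal A(\cdot)$.*

The $\varepsilon_q$ can be taken pairwise distinct, so that all clusters reach different decisions.

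*Proof.* Fix a wiring and $\mathbf y=\mathbf v\circ\mathbf z$. Put
$$H=\sum_{q\ne p}E_{pq}(\mathbf z),\qquad F=\sum_{q<r,\ q,r\neq p}E_{qr}(\mathbf z).$$
Apply Lemma 3 ii) to all values of $\mathbf z$ from its minimum on $U_p$ to its maximum on $U_p$. The sets $S_\ell$ form a chain and separate $U_p$. Every edge counted in $F$ has both ends in $U_p$. By the Cauchy–Schwarz inequality,
$$F\le W_p\Big(\sum_\ell e_\ell\Big)^2\le W_pR_p\sum_\ell e_\ell^2\theta_p(S_\ell)\le W_pR_pH.\tag{6}$$
Hence (3) yields
$$\mathbf y^\top\mathcal M\mathbf y\ge\sum_qc_q^2E_{qq}(\mathbf z)+\kappa H\ge0 .$$
If the left side is zero, then $H$, $F$ and all $E_{qq}(\mathbf z)$ vanish. For a connected wiring $\mathbf z$ is then constant. So the kernel is spanned by $\mathbf v$, and Lemma 1 applies.

With strictly positive budgets, let $\theta>0$ be the least value in (5). Lemma 3 ii), applied to all values of $\mathbf z$, gives $H\ge\theta\operatorname{osc}(\mathbf z)^2/N$. By (4),
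$$\mathbf y^\top\mathcal M\mathbf y\ge\lambda\|\mathbf y\|^2\quad\text{for }\mathbf y\perp\mathbf v,\qquad\lambda=\frac{\kappa\theta}{N\|\mathbf v\|^2},$$
for every wiring. Along (1), $\mathbf v^\top\mathbf x$ is constant, and the component $\mathbf y$ of $\mathbf x$ orthogonal to $\mathbf v$ satisfies $\frac{d}{dt}\|\mathbf y\|^2\le-2\lambda\|\mathbf y\|^2$. ∎

For three clusters the converse holds, with no restriction on the budgets.

**Theorem 6.** *Let $k=3$. A rewiring-proof design exists if and only if some cluster is an anchor.*

*If there is no anchor, and $\Delta$ gives tripartite consensus for a connected wiring $\mathcal A^0$, then (1) is exponentially unstable for some wiring that contains all edges of $\mathcal A^0$.*

*Proof.* Sufficiency is Proposition 5, so it is enough to prove the last statement. By Lemmas 1 and 2, some $\mathbf v\neq0$ satisfies (2). Take $q,r$ as in Lemma 4, and let $p$ be the third index. As $\mathcal V_p$ is not an anchor, some $S$ separates $U_p$ and has $\theta_{pq}(S)=\theta_{pr}(S)=0$.

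Build a wiring $\mathcal A$ with no cooperative edges, with $\mathcal A_{p,q}$ and $\mathcal A_{p,r}$ given by Lemma 3 i), and with the product block for $\mathcal A_{q,r}$. This last block is a complete bipartite graph on $U_p$ with both sides nonempty. It is connected, so one of its edges leaves $S$. No edge of another block does.

By Lemma 4, $\mathcal M$ has a negative eigenvalue. The same is true for the wiring $(1-s)\mathcal A+s\mathcal A^0$ when $s>0$ is small. ∎

**Remark 7.** Suppose that the trusts $\tau_i$ are prescribed as well. An anchor is still sufficient. The proof of necessity only requires that no cooperative edge leaves $S$.

This can be arranged if, in each of the sets $S\cap\mathcal V_h$ and $\mathcal V_h\setminus S$, no agent holds more than half of the total trust. Indeed, for each such set, arrange arcs of lengths $\tau_i$ into a circle. Let $a_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$. This matrix is symmetric, with zero diagonal and row sums $\tau_i$.

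**Corollary 8.** *Let $k=3$. A rewiring-proof design exists for all budgets outside a finite union of hyperplanes. For integer budgets written in binary, deciding whether one exists is coNP-complete.*

*Proof.* Under Assumption 1, the linear form $b_{pq}(S)-b_{qp}(S)$ vanishes identically only if $S$ contains all or none of $\mathcal V_p\cup\mathcal V_q$. This cannot happen for both $q\ne p$ when $\emptyset\ne S\subsetneq\mathcal V$, which proves the first claim.

Three sets certify that there is no anchor, so the problem is in coNP. For hardness, we use the NP-complete problem PARTITION [10]: given positive integers $s_1,\dots,s_m$ with sum $2T$, decide whether some of them sum to $T$.

Take $\mathbf b_{12}=\mathbf b_{13}=[s_1,\dots,s_m]^\top$ and $n_2=n_3=2$, with all other budget entries equal to $T$. For each $p$, the equation $\theta_p(S)=0$ reads
$$\sum_{i\in S\cap\mathcal V_1}s_i=T\,|S\cap\mathcal V_2|=T\,|S\cap\mathcal V_3| .$$
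By (5), there is no anchor exactly when the PARTITION instance is solvable. ∎

## IV. Sign consensus

On a fixed network, sign consensus allows the members of a cluster to reach different values. This freedom disappears when all wirings must be served.

**Theorem 9.** *Let $k=3$ and let all budgets be strictly positive. A design that is rewiring-proof for sign consensus exists if and only if the clusters can be labelled so that:*

*a) $\mathbf b_{21}=\alpha\,\mathbf b_{23}$ for some $\alpha>0$;*

*b) $\theta_{13}(S)>0$ whenever $\emptyset\neq S\subsetneq\mathcal V_1\cup\mathcal V_3$.*

*Every such design also gives tripartite consensus.*

*Proof.* **(A) Necessity.** Take the wiring with product blocks and all cooperative weights equal to $1$, and let $\mathbf v$ span the kernel of $\mathcal M$. Deleting the cooperative edges changes $\mathbf v^\top\mathcal M\mathbf v$ from $0$ to $-\sum_pE_{pp}(\mathbf v)$. The result must be nonnegative, so $\mathbf v$ is constant on clusters.

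By Lemmas 1 and 2, $\mathbf v$ then spans the kernel for every connected wiring, which proves the last claim. After relabelling and scaling, $(c_1,c_2,c_3)=(1,0,-\alpha)$ with $\alpha>0$. Equation (2) on $\mathcal V_2$ is condition a).

Suppose that b) fails for $S$. Use no cooperative edges, the block $\mathcal A_{1,3}$ of Lemma 3 i), and product blocks otherwise. This wiring is connected through $\mathcal V_2$. By (3), the vector $\mathbf y=\mathbf v\circ\mathbf 1_S$ has $\mathbf y^\top\mathcal M\mathbf y=0$, so it lies in the kernel. It is independent of $\mathbf v$, contradicting Lemma 1.

**(B) Sufficiency.** Take $(c_1,c_2,c_3)=(1,0,-\alpha)$. Define $\delta_i$ by (2) on $\mathcal V_1\cup\mathcal V_3$, and put $\delta_i=d$ on $\mathcal V_2$. By a), equation (2) holds everywhere.

Write any $\mathbf x\perp\mathbf v$ as $\mathbf y+\boldsymbol\xi$, where $\boldsymbol\xi$ is supported on $\mathcal V_2$ and $\mathbf y=\mathbf v\circ\mathbf z\perp\mathbf v$. On $\mathcal V_2$, give $\mathbf z$ one of the values it takes on $\mathcal V_1$. By (3), Lemma 3 ii), b) and (4), there is $\lambda>0$, independent of the wiring and of $d$, such that
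$$\mathbf y^\top\mathcal M\mathbf y\ge\alpha E_{13}(\mathbf z)\ge\lambda\|\mathbf y\|^2 .$$
Therefore
$$\mathbf x^\top\mathcal M\mathbf x\ge\lambda\|\mathbf y\|^2-2(w_{12}+w_{23})\|\mathbf y\|\|\boldsymbol\xi\|+d\|\boldsymbol\xi\|^2 .$$
If $d>(w_{12}+w_{23})^2/\lambda$, this is positive for $\mathbf x\ne0$, and Lemma 1 applies. ∎

## V. Homogeneous budgets

Following [4], we call the budgets *homogeneous* if $\mathbf b_{pq}=(w_{pq}/n_p)\mathbf 1$ for all $p\ne q$. Write $w_{\min}$ and $w_{\max}$ for the least and greatest $w_{pq}$.

**Theorem 10.** *Let $k\ge3$, let the budgets be homogeneous, and put $g=\gcd(n_1,\dots,n_k)$.*

*i) A rewiring-proof design exists if and only if $g=1$. In that case every cluster is an anchor, and*
$$R_p\le 4N^2(1+\ln N)/w_{\min}.\tag{7}$$

*ii) Suppose that every agent of $\mathcal V_p$ also has prescribed trust $t_p\ge0$, with $t_p=0$ if $n_p=1$. One matrix $\mathcal D$ gives $k$-partite consensus for all connected wirings with these trusts if and only if $g=1$, or some cluster has $n_p\in\{2,3\}$ and $t_p>0$.*

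*Proof.* **(A) The case $g=1$.** Fix $p$ and let $\mathbf n=(n_1,\dots,n_k)$. The function
$$\mu(\mathbf j)=\max_q\left|\frac{j_q}{n_q}-\frac{j_p}{n_p}\right|$$
is well defined and subadditive on $G=\mathbb Z^k/\mathbb Z\mathbf n$. Let $B(\eta)=\{\mathbf j\in G:\mu(\mathbf j)\le\eta\}$.

If $\eta<1/(2N)$, then $|B(\eta)|\le n_p$. Indeed, each class has a representative with $0\le j_p<n_p$, and each $j_q$ is then confined to an interval of length less than $1$.

Since $g=1$, we have $G\cong\mathbb Z^{k-1}$. In this ordered group, finite nonempty sets satisfy $|X+Y|\ge|X|+|Y|-1$, because $X+\min Y$ and $\max X+Y$ share only one element.

For $0<\eta\le1/(4N)$ put $m=\lceil1/(2N\eta)\rceil-1$. Then $m\eta<1/(2N)$ and $m\ge1/(4N\eta)$. The $m$-fold sum of $B(\eta)$ lies in $B(m\eta)$, so $m(|B(\eta)|-1)\le n_p$. Hence
$$|B(\eta)|-1\le4N^2\eta .$$

Now take a chain of nonempty proper subsets of $\mathcal V$, and associate with each member $S$ the vector $j_q=|S\cap\mathcal V_q|$. These vectors give distinct nonzero elements of $G$, because their coordinate sums are distinct and nonzero modulo $N$. So at most $4N^2\eta$ members have $\mu\le\eta$. This also holds for $\eta>1/(4N)$, since the chain has fewer than $N$ members.

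The $\ell$th smallest value of $\mu$ on the chain is therefore at least $\ell/(4N^2)$. Since $\theta_p(S)\ge w_{\min}\mu(\mathbf j)$, the cluster $\mathcal V_p$ is an anchor and (7) holds. Proposition 5 gives a design for both i) and ii).

**(B) A small cluster in ii).** Let $n_p\in\{2,3\}$ and $t_p>0$. The row sums force all off-diagonal entries of $\mathcal A_{p,p}$ to equal $t_p/(n_p-1)$. So the oscillation of $\mathbf z$ on $\mathcal V_p$ is at most $(2E_{pp}(\mathbf z)/t_p)^{1/2}$.

With $H$ as in Proposition 5, each $z_i$ with $i\notin\mathcal V_p$ is within $(NH/w_{\min})^{1/2}$ of a value taken on $\mathcal V_p$. Thus $E_{pp}(\mathbf z)+H\ge\sigma\operatorname{osc}(\mathbf z)^2$ for some $\sigma>0$ independent of the wiring.

Take $c_p=1$ and $c_q=-\varepsilon$ for $q\ne p$, with $0<\varepsilon<\min\{1,\sigma/W_p\}$, and define $\Delta$ by (2). The form (3) is at least $\varepsilon(\sigma-\varepsilon W_p)\operatorname{osc}(\mathbf z)^2$, and Lemma 1 applies.

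**(C) Necessity.** Let $g>1$. In case ii), assume also that $n_p\ge4$ whenever $t_p>0$. Let $S$ contain the fraction $j/g$ of every cluster, where $j=2$ if $g\ge4$ and $j=1$ otherwise. All $\theta_{pq}(S)$ vanish, and every cluster of size at least $4$ has at least two agents on each side of $S$.

In case i) use no cooperative edges. In case ii) realise the trusts by uniformly weighted cliques on $S\cap\mathcal V_p$ and $\mathcal V_p\setminus S$.

Suppose that a design works, and take $\mathbf v\neq0$ satisfying (2), with $q,r$ as in Lemma 4. Use the product block for $\mathcal A_{q,r}$ and Lemma 3 i) for the other antagonistic blocks. Lemma 4 gives a negative eigenvalue. It persists after mixing in a small multiple of the wiring with the same cooperative blocks and product blocks elsewhere. The resulting wiring is connected, a contradiction. ∎

For three homogeneous clusters, Theorem 9 says that rewiring-proof sign consensus is possible exactly when two of the sizes are coprime. The sizes $(6,10,15)$ thus allow rewiring-proof tripartite consensus, but not sign consensus.

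**Example 1.** Let $\mathcal A^0$ be the complete graph on three clusters of four agents, with weights $\pm1$. It satisfies the hypotheses of the tripartite consensus theorem of [5]. With
$$\mathcal D=\operatorname{diag}\{\tfrac{17}{3}I_4,\ 11I_4,\ 11I_4\},$$
the matrix $\mathcal M$ has a simple zero eigenvalue, with $(c_1,c_2,c_3)=(3,-1,-1)$. Its other eigenvalues are $4$, $20/3$, $12$ and $44/3$.

Let $S$ contain two agents of each cluster. In a new wiring $\mathcal A$, join friends on the same side of $S$ with weight $3$. Join each agent of $\mathcal V_1$ with weight $-2$ to the agents of the other clusters on its own side, and leave $\mathcal A_{2,3}$ unchanged.

For $(1-s)\mathcal A+s\mathcal A^0$, the form (3) at $\mathbf z=\mathbf 1_S$ equals $92s-8$. For $0<s<2/23$ we obtain a complete graph with the same signs and block row sums as $\mathcal A^0$, on which the opinions diverge. By part (C) above, any other successful $\mathcal D$ fails on a similar complete graph.

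## VI. The price of robustness

Let $k=3$. Define $\rho$ as the supremum of
$$\min_p|c_p|\ \big/\ \max_p|c_p|$$
over the nonzero decision triples reached by rewiring-proof designs on connected wirings. Put $\rho=0$ if there is no such design. Let
$$\omega=\frac{w_{\max}}{w_{\min}},\qquad\beta=\max_{p\neq q}\ \max_{i\in\mathcal V_p}\frac{[\mathbf b_{pq}]_i}{w_{pq}} .$$
Thus $\beta$ is the largest share of a conflict carried by one agent.

**Theorem 11.**

*i) For arbitrary budgets, $\rho\le80\,\omega\beta^2$.*

*ii) For homogeneous budgets with $\gcd(n_1,n_2,n_3)=1$,*
$$\frac1{4\omega N^2(1+\ln N)}\le\rho\le\frac{80\,\omega}{\min_pn_p^2}.$$

*iii) For homogeneous budgets with all $w_{pq}=1$ and sizes $(m,m+1,m+1)$, $m\ge2$,*
$$\rho=\frac1{m(m+1)}.$$

*iv) For homogeneous budgets with all $w_{pq}=1$ and sizes $(m,m+2,m+2)$, $m$ odd,*
$$\rho=\Theta\Big(\frac1{m^2\ln m}\Big)\quad\text{as }m\to\infty.$$

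*Proof.* **(A) Test networks.** Order the agents of each cluster. For $p\ne q$, cut the unit interval into consecutive intervals $I_i^{pq}$, $i\in\mathcal V_p$, of lengths $[\mathbf b_{pq}]_i/w_{pq}$. Given $\mathbf z$, let $f_{pq}$ equal $z_i$ on $I^{pq}_i$, and write $\check f(t)=f(1-t)$. Norms of functions are $L^2$ norms.

The choices
$$a_{ij}=-w_{pq}\,|I_i^{pq}\cap I_j^{qp}|\qquad\text{and}\qquad a_{ij}=-w_{pq}\,|I_i^{pq}\cap(1-I_j^{qp})|$$
both respect the budgets. They give $E_{pq}(\mathbf z)=w_{pq}\|f_{pq}-f_{qp}\|^2$ and $E_{pq}(\mathbf z)=w_{pq}\|f_{pq}-\check f_{qp}\|^2$, respectively.

Consider a decision triple of a rewiring-proof design. We may assume that no entry is zero. Choose $q\ne r$ with $c_qc_r>0$, and let $p$ be the third index. Use the second choice for $\mathcal A_{q,r}$, the first for the other two antagonistic blocks, and no cooperative edges. Since $\mathcal M\succeq0$, identity (3) gives
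$$|c_qc_r|\,w_{qr}\|f_{qr}-\check f_{rq}\|^2\le|c_pc_q|\,w_{pq}\|f_{pq}-f_{qp}\|^2+|c_pc_r|\,w_{pr}\|f_{pr}-f_{rp}\|^2.\tag{8}$$
Dividing by $|c_p|\max\{|c_q|,|c_r|\}$, we obtain
$$\rho\le2\omega\,\frac{\max_{p\ne q}\|f_{pq}-f_{qp}\|^2}{\min_{p\neq q}\|f_{pq}-\check f_{qp}\|^2},\tag{9}$$
whenever the denominator is positive.

**(B) Parts i) and ii).** For each cluster $\mathcal V_p$, with $q,r$ the other indices, the numbers
$$[\mathbf b_{pq}]_i/w_{pq}-[\mathbf b_{pr}]_i/w_{pr}$$
sum to zero and have modulus at most $\beta$. Order the agents so that all partial sums have modulus at most $\beta$. This is achieved by following each nonzero partial sum with a term of the opposite sign.

The midpoints of $I_i^{pq}$ and $I_i^{pr}$ then differ by at most $\beta$. Let $z_i$ be their average. All six step functions satisfy $|f(t)-t|\le\beta$ almost everywhere, so
$$\|f_{pq}-f_{qp}\|\le2\beta,\qquad\|f_{pq}-\check f_{qp}\|\ge\|2t-1\|-2\beta=\frac1{\sqrt3}-2\beta .$$
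For $\beta\le1/8$ the last quantity exceeds $1/\sqrt{10}$, and (9) gives i). For $\beta>1/8$, i) follows from $\rho\le1$.

In the homogeneous case $\beta=1/\min_pn_p$. The lower bound in ii) follows from (7) and Proposition 5 with equal $\varepsilon_q$.

From now on the budgets are homogeneous, so $f_{pq}=f_p$ does not depend on $q$.

**(C) Part iii).** Let $P$ and $Q$ be the orthogonal projections onto the step functions with $m$ and $m+1$ equal steps. Identify step functions with their sequences of values. For $h$ with $m+1$ steps and $f$ with $m$ steps,
$$(Ph)(i)=h(i)+\frac{i}{m+1}\big(h(i+1)-h(i)\big),\qquad(Qf)(i)=f(i)-\frac{i-1}{m}\big(f(i)-f(i-1)\big).$$
The undefined values $f(0)$ and $f(m+1)$ have coefficient zero.

On functions with $m+1$ steps, $QP$ is self-adjoint and is triangular in the basis $1,i,\dots,i^m$. Its eigenvalues are
$$\Big(1+\frac d{m+1}\Big)\Big(1-\frac dm\Big)=1-\frac{d(d+1)}{m(m+1)},\qquad d\in[0,m].$$
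Put $\gamma=2/(m(m+1))\le1/3$. Every $h$ with $m+1$ steps and mean zero satisfies
$$\|h-Ph\|^2\ge\gamma\|h\|^2,\tag{10}$$
with equality when $h$ is affine in $i$.

For the lower bound, take any wiring and any $\mathbf z$, and order each cluster by increasing $z_i$. Among all couplings of two distributions on the line, the monotone one minimises the mean square difference [9]. Denoting means by bars, for $q=2,3$ we get
$$E_{1q}(\mathbf z)\ge\|f_1-f_q\|^2\ge(\bar f_1-\bar f_q)^2+\gamma\|f_q-\bar f_q\|^2\ge\gamma\|f_q-\bar f_1\|^2 .$$
Consequently
$$E_{23}(\mathbf z)\le2\|f_2-\bar f_1\|^2+2\|f_3-\bar f_1\|^2\le\frac2\gamma\big(E_{12}(\mathbf z)+E_{13}(\mathbf z)\big).$$
Using this in place of (6), the proof of Proposition 5 shows that $(1,-\varepsilon,-\varepsilon)$ is attained for every $0<\varepsilon<\gamma/2$.

For the upper bound, let $f_2=f_3=h$ be nonzero, affine in $i$ and of mean zero, and let $f_1=Ph$. Then $\check f_p=-f_p$ for each $p$, and
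$$\|f_1-h\|^2=\gamma\|h\|^2,\qquad\|f_1+h\|^2=(4-3\gamma)\|h\|^2\ge3\|h\|^2 .$$
If $p=1$ in (8), we obtain $\min\{|c_2|,|c_3|\}\le\gamma|c_1|/2$. If $p=2$, we obtain $|c_3|\le\gamma|c_2|/3$, and the case $p=3$ is symmetric. Hence $\rho=\gamma/2$.

**(D) Part iv).** The lower bound follows from ii). Write $m=2s+1$. Index $\mathcal V_1$ by $[-s,s]$ and each of the other clusters by $[-s-1,s+1]$. Put $z_i=\phi(i)$, where $\phi$ is odd and
$$\phi(i+1)-\phi(i)=\frac1{2i+1}\qquad(i\ge0).$$
Then $f_2=f_3$ and $\check f_p=-f_p$.

On $t>1/2$, the functions $f_1$ and $f_2$ differ only where
$$\frac{2i+1}{2(m+2)}<t-\frac12<\frac{2i+1}{2m},\qquad i\in[0,s].$$
These intervals are disjoint. The $i$th has length $(2i+1)/(m(m+2))$, and on it $f_2-f_1=1/(2i+1)$. Therefore
$$\|f_1-f_2\|^2=\frac{2\phi(s+1)}{m(m+2)}=O\Big(\frac{\ln m}{m^2}\Big).$$
Since $f_1f_2\ge0$, the denominator in (9) is at least $\|f_2\|^2$. This is $\Omega(\ln^2m)$, because $\phi(i)\ge\frac12\ln(2i+1)$ for $i\ge0$. Now (9) gives the upper bound. ∎

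## VII. Conclusions

Keeping each agent's total weight towards each cluster fixed preserves a consensus equilibrium, but may destroy its stability. For three clusters with arbitrary cooperative weights, one design serves all connected wirings exactly when some cluster is an anchor. For any number of homogeneous clusters the answer depends only on the greatest common divisor of their sizes. When three homogeneous clusters are large and their conflicts have comparable weight, every such design leaves one of them nearly neutral.

Two cases with nonhomogeneous budgets remain open. For $k\ge4$ we have proved only that an anchor is sufficient. For $k=3$ with prescribed trusts, necessity is proved only under the condition of Remark 7.
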